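# Beyond Finite-Dimensional Limits: When Infinite Stable Networks Converge Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks with heavy-tailed weights are studied as random functions on a compact input set, with emphasis on discontinuous activations. For every depth, every index $0<\alpha<2$ and every activation of bounded variation, we show that the graph of the network converges to the graph of a stable process. For step activations we then decide exactly when the convergence is uniform: with two or more hidden layers, this happens if and only if the input set has zero capacity for an explicit kernel. On a cube in $\mathbb R^d$ the condition is $\alpha d\le1$, with one exception: Cauchy networks on an interval converge uniformly with up to three hidden layers, and fail to do so with four or more.

## 1 Introduction

We study the network with input $x\in\mathbb R^d$ and $L$ hidden layers given by

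$$h^1_j(x)=h(x;u_j),\qquad y^l_i(x)=\frac1{s_{n_l}}\sum_{j=1}^{n_l}v^l_{ij}h^l_j(x),\qquad h_i^{l+1}=\phi(b^l_i+y^l_i),\qquad f_n=y_1^L. \tag{1}$$

Here $n_1,\dots,n_L$ are the widths and $s_n$ are normalizing constants. For $L=1$, Der and Lee [2] completed an analysis begun by Neal [1]. They proved that if $h$ is bounded and the weights lie in the normal domain of attraction of a symmetric $\alpha$-stable law, then the finite-dimensional distributions of $f_n$ converge to those of a stable process $f$.

Such a statement controls neither the maximum of the network nor its jumps. The difficulty is greatest for the step nonlinearity, the leading example of [2], because an arbitrarily small error in one layer can switch a unit in the next. Does a deep step network converge as a whole function? When is the approximation valid at all inputs simultaneously?

Work since [2] has mostly concerned finitely many inputs. Favaro, Fortini and Peluchetti [3] treated deep networks with stable weights and obtained rates. Jung, Lee, Lee and Yang [4] allowed symmetric weights from the full domain of attraction. Both assume a continuous activation. Activations of faster growth are considered in [5]. The closest functional result is due to Soto [6]: for stable weights and $\lambda$-Hölder activations (Lipschitz, for deep networks), convergence holds in Sobolev spaces $W^{s,p}$ with $p<\alpha$, provided $\alpha>d/(d+\lambda)$. Soto also notes uniform convergence when $d=1$ and $\alpha\lambda>1$. Step activations are outside that theory. For Gaussian weights, the way step activations roughen the limit with depth is described in [7].

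We answer both questions. Section 2.1 proves convergence of graphs in Hausdorff distance, for every depth, dimension and index, with no continuity of $\phi$ and no symmetry of the weights (Proposition 1). The case of one hidden layer and finitely many inputs contains the non-Gaussian limit theorems of [2]. Section 2.2 proves our main result (Proposition 3). A step network with $L\ge2$ can be coupled to converge uniformly on a compact set $K$ **if and only if** $K$ has zero capacity for the kernel

$$r^{-1/\alpha}\ \ (\alpha<1),\qquad \frac1{r\log^{L-2}(e+1/r)}\ \ (\alpha=1),\qquad r^{-1/\alpha^{L-1}}\ \ (\alpha>1).$$

If the capacity is positive, the limit is almost surely at positive uniform distance from the set of all finite step networks. Section 3 draws consequences for Bayesian learning.

The main step is to decide when the closed range of a layer has Lebesgue measure zero. Capacity criteria for images are classical for Lévy processes [8, 9], and there are related criteria for additive Lévy processes [10] and for Gaussian fields in critical dimension [11]. The layers of a deep network are not covered by these results, and our argument uses no Markov property.

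## 2 Network Limits on Compact Sets

Fix $0<\alpha<2$ and a nonempty compact set $K\subset\mathbb R^d$. Write $\|F\|_B=\sup_B|F|$ and $\operatorname{osc}_BF=\sup_BF-\inf_BF$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.[^1] For networks, $n\to\infty$ refers to any sequence of widths with $\min_ln_l\to\infty$.

Call the law of a random function $H:K\to[-1,1]$ **$(M,\kappa)$-regular** if, for each $\varepsilon\in(0,1]$, there is a partition of $K$ into at most $M\varepsilon^{-\kappa}$ Borel sets $B$ with $\mathbb E\operatorname{osc}_BH\le\varepsilon$. This is a bracketing condition, in the spirit of [12]. All parameters in (1) are independent, and we assume the following.

- **(A1)** The weights are i.i.d., and $s_n^{-1}(v_1+\dots+v_n)$ converges to the law with characteristic function $e^{-|t|^\alpha}$.
- **(A2)** The biases are i.i.d. with a bounded density.
- **(A3)** $\phi:\mathbb R\to[-1,1]$ is right-continuous and of bounded variation.
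- **(A4)** The $u_j$ are i.i.d. in a Polish space, $h$ is Borel, $|h|\le1$, and the law of $h(\cdot;u)$ is regular on $K$.

If $y$ is a random function independent of the bias $b$, then

$$\mathbb E\operatorname{osc}_B\phi(b+y)\le C\,\mathbb E\min(1,\operatorname{osc}_By). \tag{2}$$

Indeed, let $\Phi$ be the variation function of $\phi$. The oscillation of $\phi$ on $[b+s,b+t]$ is at most $\Phi(b+t)-\Phi(b+s)$, whose integral over $b$ is $t-s$ times the total variation of $\phi$.

Regularity is automatic when $K$ is finite. By (2), it holds on every compact set for $h=\phi(a+\langle u,x\rangle)$, if $a$ is independent of $u$ with a bounded density and $|u|$ has some finite positive moment.

### 2.1 Limits with activations of bounded variation

Let $W_1,W_2,\dots$ be the points, by decreasing modulus, of a Poisson process on $\mathbb R$ with intensity $c_\alpha|w|^{-1-\alpha}dw$, where $c_\alpha\int(1-\cos w)|w|^{-1-\alpha}dw=1$. Put $\beta=1+\alpha/2$ and $\theta=(2-\alpha)/8$. We use the following classical facts.

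**Theorem 1** ([13, XVII.5], [14], [15, Theorem 1.5.6]). *Under (A1), the variables $w_j=v_j/s_n$, $j\le n$, satisfy:*

1. *for each $m$, the $m$ largest in modulus converge in law to $(W_1,\dots,W_m)$;*
2. *$n\mathbb E[w_1;|w_1|\le\delta]\to0$ for each $\delta>0$;*
3. *$n\mathbb P(|w_1|>t)\le C\max(t^{-\beta},t^{-\alpha/2})$ for all $n$ and $t>0$.*

The last item is Potter's bound when $ts_n$ is large, and otherwise follows from $n\le Cs_n^\beta$.

Our first three lemmas show that small weights are uniformly negligible in every layer.

**Lemma 1.** *Let $\xi_j:A\to[-1,1]$ be finitely many independent random functions, or the points of a Poisson process of finite intensity. Let $\sigma_j$ be independent fair signs. Suppose that $\mathbb E\sum\|\xi_j\|_A\le N$, where $N\ge1$, and that $A$ is a union of $P$ sets $B$ with $\mathbb E\sum\operatorname{osc}_B\xi_j\le1$. Then, for $p\ge1$,*

$$\Big(\mathbb E\big\|\textstyle\sum\sigma_j\xi_j\big\|_A^p\Big)^{1/p}\le C_p\sqrt N\log(eP).$$

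*Proof.* Choose $x_B\in B$ and put $F_j=(\pm\sigma_j\xi_j(x_B)+\operatorname{osc}_B\xi_j)/\sqrt N$. Then $|F_j|\le3$, $\mathbb E\sum F_j\le1$ and $\mathbb E\sum F_j^2\le9$. In both the independent and the Poisson case,

$$\mathbb Ee^{\sum F_j}\le\exp\mathbb E\sum(e^{F_j}-1)\le C.$$

Summing over $B$ and the two signs gives $\mathbb E\exp(\|\sum\sigma_j\xi_j\|_A/\sqrt N)\le CP$, which implies the claim. ∎

Truncation levels $\delta$ will always be powers of two. A superscript $\le\delta$ on a sum retains the terms whose weights have modulus at most $\delta$.

**Lemma 2.** *The following hold for $\delta\le1$, with constants independent of $n$ and depending on the functions only through $(M,\kappa)$.*

*(a) Let $h_1,\dots,h_n$ be fixed functions whose empirical law is $(M,\kappa)$-regular, and let $y=\sum w_jh_j$. Then $\mathbb E\|y^{\le\delta}-\mathbb Ey^{\le\delta}\|_K\le C\delta^\theta$.*

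*(b) Let $H_j$ be i.i.d. with an $(M,\kappa)$-regular law, independent of $(W_j)$. Almost surely, $\sum_{|W_j|>\delta}W_jH_j$ converges uniformly on $K$ as $\delta\to0$. Its limit $Y$ satisfies $\mathbb E\|Y^{\le\delta}\|_K\le C\delta^\theta$.*

*(c) For an independent bias $b$, the laws of $\phi(b+y)$ and $\phi(b+Y)$ are $(M',\kappa')$-regular.*

*Proof.* Consider the weights with modulus in $(\rho/2,\rho]$, where $\rho\le1$. Their expected number is at most $N=C\rho^{-\beta}$. Divide the corresponding terms by $\rho$ and apply Lemma 1, using the partition for $\varepsilon=1/N$. In (a), first center and symmetrize, at the cost of a factor two. The expected supremum of this part of the sum is at most

$$C\rho^{1-\beta/2}\log(e/\rho)\le C\rho^\theta.$$

Summing over $\rho=\delta,\delta/2,\dots$ proves (a) and (b).

For (c), let $B$ be a cell of the partition for $\varepsilon=\delta^4$, and split the weights at $\delta$ and $1/\delta$. Theorem 1 gives

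$$|n\mathbb E[w_1;|w_1|\le\delta]|\le C+n\mathbb P(|w_1|>\delta)\le C\delta^{-2}.$$

Bounding in turn the centered small terms, their mean, the intermediate terms, and the probability that a large term occurs, we obtain

$$\mathbb E\min(1,\operatorname{osc}_By)\le C\big(\delta^\theta+\delta^4\delta^{-2}+\delta^4\delta^{-3}+\delta^{\alpha/2}\big).$$

The same bound holds for $Y$. Now apply (2). ∎

Regularity also survives sampling, uniformly in the sample size. This is what permits arbitrary relative growth of the widths.

**Lemma 3.** *Let $h_1,\dots,h_n$ be i.i.d. with an $(M,\kappa)$-regular law, and let $\eta>0$. With probability at least $1-\eta$, their empirical law is $(M'',3\kappa+1)$-regular, where $M''$ depends only on $M,\kappa,\eta$.*

*Proof.* For $\varepsilon=2^{-k}$, $k\ge1$, take the partition with $\mathbb E\operatorname{osc}_Bh_1\le\varepsilon^3/9$. Call $j$ active on $B$ if $\operatorname{osc}_Bh_j>\varepsilon$. The number $J$ of active indices is binomial, with success probability at most $\varepsilon^2/9$.

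If $J\le\varepsilon n$, keep $B$. Otherwise split it according to the values of $\lfloor h_j/\varepsilon\rfloor$ for the active $j$, making at most $(3/\varepsilon)^J$ pieces. On every resulting cell the empirical mean oscillation is at most $3\varepsilon$. Moreover,

$$\mathbb E[(3/\varepsilon)^J;J>\varepsilon n]\le e^{-\varepsilon n}\,\mathbb E(3e/\varepsilon)^J\le e^{-\varepsilon n+e\varepsilon n/3}\le1.$$

The expected number of cells is therefore at most $2M(9/\varepsilon^3)^\kappa$. The number exceeds this bound by a factor $1/(\eta\varepsilon)$ with probability at most $\eta\varepsilon$. Sum over $k$. ∎

Given layer $l$, the units of layer $l+1$ are i.i.d. Alternating Lemmas 3 and 2(c) shows that, outside an event of arbitrarily small probability, all layers have regular empirical laws with constants independent of the widths. Lemma 2(a) and item 2 of Theorem 1 then give

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\min\big(1,\|(y_1^l)^{\le\delta}\|_K\big)=0,\qquad 1\le l\le L. \tag{3}$$

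Lemma 2(b,c) also allows us to define the limit recursively:

$$H^1=h(\cdot;u),\qquad Y^l=\sum_jW_jH^l_j,\qquad H^{l+1}=\phi(b+Y^l),\qquad f=Y^L, \tag{4}$$

where the $H_j^l$ are independent copies of $H^l$. Each $Y^l$ has bounded paths. By the exponential formula for Poisson sums it is symmetric $\alpha$-stable, with

$$\mathbb E\exp\Big(i\sum_kt_kY^l(x_k)\Big)=\exp\Big(-\mathbb E\Big|\sum_kt_kH^l(x_k)\Big|^\alpha\Big). \tag{5}$$

For bounded $F,G:K\to\mathbb R^k$, let $\mathsf d_K(F,G)$ be the Hausdorff distance between their graphs in $K\times\mathbb R^k$. Jumps are not filled in. A generic bias makes a discontinuous activation continuous for this distance.

**Lemma 4.** *Let $Y:K\to\mathbb R^k$ be bounded, and let $\phi$ act coordinatewise. For almost every $b\in\mathbb R^k$, every sequence with $\mathsf d_K(y_n,Y)\to0$ satisfies $\mathsf d_K(\phi(b+y_n),\phi(b+Y))\to0$.*

*Proof.* The activation is a uniform limit of right-continuous functions with finitely many steps, so we may assume it is one. Then $\mathbb R^k$ is partitioned into finitely many half-open boxes $J$, on each of which $\phi$ has a constant value $\phi(J)$.

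For an open ball $B$ with rational center and radius, put $S=\overline{Y(B\cap K)}$ and

$$O=J^\circ-Y(B\cap K)=J^\circ-S.$$

Each point of $\bar J-S$ lies in the closure of a translate of $J^\circ$ contained in $O$, so $O$ has positive lower density there. By the Lebesgue density theorem, $(\bar J-S)\setminus O$ is null. Thus, for almost every $b$ and all $B,J$,

$$b+\overline{Y(B\cap K)}\text{ meets }\bar J\quad\Longrightarrow\quad b+Y(B\cap K)\text{ meets }J^\circ. \tag{6}$$

Let $x_n\in K$. Every subsequence has a further subsequence along which $x_n\to x$, while $b+y_n(x_n)$ stays in one box $J$ and converges. The left side of (6) then holds for each $B\ni x$. Hence $\phi(b+Y)$ takes the value $\phi(J)$ arbitrarily near $x$. This proves one half of Hausdorff convergence.

Conversely, suppose $b+Y(x)\in J$ and $B\ni x$. By (6), $b+Y(B\cap K)$ meets $J^\circ$, and therefore so does $b+y_n(B\cap K)$ for large $n$. Every point of the limiting graph is thus approached. The approach is uniform because that graph is totally bounded. ∎

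We can now prove the first convergence result. Its coupling combines the ranking of weights in [14] with the Poisson weighted tree of Aldous [16], used for heavy-tailed matrices in [17].

**Proposition 1.** *Under (A1)–(A4), the networks (1) and the stable process (4) can be constructed on one probability space so that*

$$\mathsf d_K(f_n,f)\to0\qquad\text{and}\qquad f_n(x)\to f(x)\quad(x\in K)$$

*in probability. If $L=1$, or if $\phi$ is continuous, then also $\|f_n-f\|_K\to0$ in probability.*

*Proof.* Realize (4) on the tree of integer sequences $\tau$ of length at most $L$. Each non-leaf vertex carries an independent Poisson sequence $(W_{\tau i})_i$ and, except for the root, a bias $b_\tau$. Each leaf carries a parameter $u_\tau$. Thus $Y_\tau=\sum_iW_{\tau i}H_{\tau i}$ and $H_\tau=\phi(b_\tau+Y_\tau)$, with $H_\tau=h(\cdot;u_\tau)$ at the leaves.

In the finite network, assign the output to the root. Assign to $\tau i$ the unit joined to unit $\tau$ by its $i$th largest incoming weight in modulus, breaking ties at random. Write $W^n_{\tau i},y^n_\tau,h^n_\tau$ for the resulting normalized weights, sums and units.

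Fix $m$ and consider the subtree with all indices at most $m$. The positions of the ranked weights are uniform and independent of their values. With probability tending to one, the assigned units are distinct. Given this event, their ranked rows, biases and first-layer parameters are independent with their original laws. By Theorem 1, for large $n$ there is a coupling in which, with probability at least $1-1/m$, the biases and first-layer parameters on this subtree equal those of the limit, and the weights differ by at most $1/m$. Let $m$ grow slowly with $n$, and draw the complete networks conditionally independently given the tree. This coupling does not depend on $K$.

We show, from the leaves upward, that for each finite set $F$ of vertices in one generation, the vector functions $(h_\tau^n)_{\tau\in F}$ and $(y_\tau^n)_{\tau\in F}$, where defined, converge in probability for $\mathsf d_K$. At the leaves there is equality with probability tending to one.

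Assume convergence of the units in the next generation. For fixed $\delta$, finitely many $|W_{\tau i}|$ exceed $\delta$, and almost surely none equals $\delta$. Outside an event of small probability, the sums over weights exceeding $\delta$ are therefore convergent linear maps applied to a fixed finite list of bounded units. These sums converge for $\mathsf d_K$, since linear maps are Lipschitz for that distance. The remainders are uniformly small by (3) and Lemma 2(b). Here (3) applies because unit $\tau$ is selected using only higher layers. Hence $(y^n_\tau)_{\tau\in F}$ converges.

The vector $(b_\tau)_{\tau\in F}$ has a density and is independent of $(Y_\tau)_{\tau\in F}$. Lemma 4, applied along almost surely convergent subsequences, gives convergence of $(h_\tau^n)_{\tau\in F}$. This completes the induction.

Replacing $K$ by $\{x\}$ gives pointwise convergence. The summation step above is equally valid for $\|\cdot\|_K$. The activation step is absent when $L=1$, and is valid for $\|\cdot\|_K$ when $\phi$ is continuous, since $\phi$ is then uniformly continuous. ∎

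*Remark.* For $L=1$, finite $K$ and $s_n$ proportional to $n^{1/\alpha}$, this gives the convergence in Propositions 1 and 2 of [2] for $\alpha<2$.

### 2.2 Limits with step activations

In this subsection, $\phi$ is a nonconstant right-continuous function with finitely many steps, taking $q$ values. The bias density is bounded, continuous and positive. The first layer is $\phi(a+\langle u,x\rangle)$, where $a$ and the coordinates of $u$ are independent, centered, nondegenerate Gaussians. For $\phi=\operatorname{sgn}$ and $d=1$, this is the first layer of [2, Section 2.1.1].

Fix a cube $Q_0\supset K$. All cubes are closed and parallel to the axes. Section 2.1 applies on $Q_0$. Constants may depend on $Q_0$, the layer and the model, but not on $K$. Define

$$\psi_l(r)=\begin{cases}r,&\alpha<1,\\ r\log^{l-1}(e+1/r),&\alpha=1,\\ r^{\alpha^{1-l}},&\alpha>1,\end{cases}\qquad g_l=\psi_l^{1/\alpha}.$$

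For some $\gamma>0$,

$$c(r/\rho)^\gamma\le\psi_l(r)/\psi_l(\rho)\le r/\rho,\qquad 0<\rho\le r. \tag{7}$$

Energy and capacity are defined by

$$I_l(\mu)=\iint\frac{\mu(dx)\mu(dx')}{g_l(|x-x'|)},\qquad \operatorname{Cap}_l(K)=\frac1{\inf_\mu I_l(\mu)},$$

where $\mu$ ranges over probability measures on $K$ and the kernel is infinite on the diagonal.

Say that a function **cuts** a set if it is nonconstant there. We shall prove that, for cubes $Q\subset Q_0$ of side $r$ and points $x,x'\in Q_0$,

$$\mathbb P(H^l\text{ cuts }Q)\le C\psi_l(r),\qquad \mathbb P(H^l(x)\ne H^l(x'))\ge c\psi_l(|x-x'|). \tag{8}$$

The index $l$ is omitted when it is fixed.

We need a decomposition of $Y$ on $Q$. Let $Y'$ be the sum of the terms $W_jH_j$ for which $H_j$ belongs to a prescribed measurable class; the case $Y'=Y$ is allowed. This sum converges uniformly by Lemma 2(b). Let $\delta$ be the power of two with $\delta\le g(r)<2\delta$. Among the terms of $Y'$ that cut $Q$, let $X_0$ collect those with $|W_j|>\delta$. For $k\ge1$, let $X_k$ collect those with $2^{-k}\delta<|W_j|\le2^{1-k}\delta$. The $X_k$ are independent, and $Y'-\sum_kX_k$ is constant on $Q$.

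Let $\Pi_k$ be the number of values that $X_k$ takes on $Q$, and put

$$\mathcal R_Q=\overline{Y(K\cap Q)},\qquad m_Q=\operatorname{Leb}(\mathcal R_Q).$$

**Lemma 5.** *Assume the first bound in (8) for layer $l$, and put $\kappa=\alpha d/\gamma$. Uniformly in $Q$ and the prescribed class, for $p\ge1$ and $t>0$,*

$$\|\Pi_k\|_p\le C_p2^{\kappa k}\ \ (k\ge0),\qquad \|\operatorname{osc}_QX_k\|_p\le C_p\delta2^{-2\theta k}\ \ (k\ge1),\qquad \mathbb P(\operatorname{osc}_QX_0>t\delta)\le Ct^{-\alpha}.$$

*Consequently,*

$$\mathbb P(\operatorname{osc}_QY>t)\le C\psi(r)t^{-\alpha},\qquad \|m_Q\|_2\le Cg(r). \tag{9}$$

*Proof.* The expected number of terms in $X_k$ is at most $C2^{\alpha k}$. By (7), the expected number cutting a subcube of side $\rho$ is at most $C2^{\alpha k}(\rho/r)^\gamma$. We can therefore divide $Q$ into at most $C2^{\kappa k}$ subcubes $B$, each cut by a Poisson number $J_B$ of terms with mean at most $1/2$.

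The first bound follows from $\Pi_k\le\sum_Bq^{J_B}$. For $k\ge1$, Lemma 1 gives

$$\|\operatorname{osc}_QX_k\|_p\le C_p\delta\,2^{-k(1-\alpha/2)}(k+1),$$

which implies the second. The sum $X_0$ has a Poisson number $J$ of terms, with bounded mean, and each of its weights exceeds $s\delta$ in modulus with probability at most $s^{-\alpha}$. A union bound gives $\mathbb P(\operatorname{osc}_QX_0>t\delta)\le(2/t)^\alpha\,\mathbb EJ^{1+\alpha}$.

Finally, take $Y'=Y$ and $T=\sum_{k\ge1}\operatorname{osc}_QX_k$. Then $\|T\|_p\le C_p\delta$, $\operatorname{osc}_QY\le\operatorname{osc}_QX_0+T$, and $m_Q\le\Pi_0T$. These imply (9). ∎

**Lemma 6.** *The bounds (8) hold for every $l$. In particular, $Y^l(x)-Y^l(x')$ is symmetric stable with scale comparable to $g_l(|x-x'|)$. For distinct $x_1,\dots,x_k$, the vector $(Y^l(x_i))_i$ has a bounded density, and the bound is locally uniform on the set of distinct tuples.*

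*Proof.* For real numbers $y,y'$ with $|y|\le M$,

$$\mathbb P\big(\phi(b+y)\ne\phi(b+y')\big)\ge c_M\min(1,|y-y'|). \tag{10}$$

If $y'<y$, the values differ when $b+y$ lies in an interval of length $\min(c,y-y')$ immediately to the right of the first jump of $\phi$. If $y'>y$, use an interval to the left of the last jump. Applying (2) and (10) to $Y^0(x)=\langle u,x\rangle$, with bias $a$, proves (8) for $l=1$.

Assume (8) for $l$. The assertion about scale follows from (5). For bounded $r$, direct integration gives

$$\int_0^1\min(1,\psi_l(r)t^{-\alpha})\,dt\asymp\psi_{l+1}(r)\ge c\psi_l(r). \tag{11}$$

The upper bound for $l+1$ follows from (2), (9) and (11).

For the lower bound, put $r=|x-x'|$ and $Z=Y^l(x)-Y^l(x')$. The tail of a stable law and (11) give $\mathbb E\min(1,|Z|)\ge c\psi_{l+1}(r)$. Write $Y^l(x)=U+U'$, where $U$ contains the terms with $H_j^l(x)=H_j^l(x')$. Then $U$ is stable with scale at most one and is independent of $(U',Z)$. Also $\mathbb P(|U'|>M)\le CM^{-\alpha}\psi_l(r)$. By (10),

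$$\mathbb P\big(H^{l+1}(x)\ne H^{l+1}(x')\big)\ge c_{M+1}\,\mathbb P(|U|\le1)\big(c\psi_{l+1}(r)-CM^{-\alpha}\psi_l(r)\big).$$

Choosing $M$ large completes the induction.

For the density, note that the numbers $Y^{l-1}(x_i)$ are almost surely distinct. If $\mathbf t\ne0$, the step function $z\mapsto\sum_it_i\phi(z+Y^{l-1}(x_i))$ is then nonconstant: at the rightmost jump of any nonzero summand, only that summand jumps. Positivity of the bias density gives $\mathbb E|\sum_it_iH^l(x_i)|^\alpha>0$. By (8), this quantity is continuous in $\mathbf t$ and the points. It is therefore at least $c|\mathbf t|^\alpha$, locally uniformly in the tuple. Fourier inversion of (5) finishes the proof. ∎

The next lemma is the key estimate. It says that the ranges over two separated cubes must overlap, however small their measures are.

**Lemma 7.** *There is $M_0\ge1$, and for each integer $D\ge2$ a constant $c_D>0$, with the following property. If $Q\subset Q_0$ has side $r$, and $A,B\subset Q$ are cubes of side $r/D$ at distance at least $M_0r/D$, then*

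$$\mathbb E\operatorname{Leb}(\mathcal R_A\cap\mathcal R_B)\ge\frac{c_D}{g(r)}\,\mathbb E[m_Am_B].$$

*Proof.* Call $H$ separating if it is constant on $A$ and on $B$, with different values. By (7) and (8), this has probability at least $(cM_0^\gamma-2C)\psi(r/D)$. Choose $M_0$, independently of $D$, so that the probability lies between $\psi(r)/D$ and $C\psi(r)$.

Let $Y'$ be the sum of the nonseparating terms, with closed ranges $\mathcal R'_A,\mathcal R'_B$ over $K\cap A$ and $K\cap B$. The separating terms only translate these two sets, so $G=m_Am_B$ is determined by $Y'$. The relative translation is independent of $Y'$ and is symmetric stable, with scale between $cD^{-1/\alpha}\delta$ and $C\delta$. Its density $\pi$ is positive and continuous. For each $T>0$,

$$\mathbb E[\operatorname{Leb}(\mathcal R_A\cap\mathcal R_B)\mid Y']=\int_{\mathcal R'_A}\int_{\mathcal R'_B}\pi(z'-z)\,dz'\,dz\ge\frac{c_{D,T}}\delta\,G\,\mathbf 1\{\operatorname{osc}_QY'\le T\delta\}.$$

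It remains to find a fixed $T$ such that

$$\mathbb E[G;\operatorname{osc}_QY'>T\delta]\le\tfrac12\mathbb EG. \tag{12}$$

Note that $\mathbb EG<\infty$ by (9).

Decompose $Y'$ on $Q$ as in Lemma 5. Let $G_k$ be the product of the measures of the two closed ranges of $Y'-X_k$. It is independent of $X_k$. Adding or subtracting a function with $\Pi_k$ values multiplies the measure of a closed range by at most $\Pi_k$. Hence

$$\Pi_k^{-2}G_k\le G\le\Pi_k^2G_k.$$

The left inequality and Jensen's inequality give $\mathbb EG_k\le\mathbb EG\;\mathbb E\Pi_k^2$. Let $E_k=\{\operatorname{osc}_QX_k>t2^{-\theta k}\delta\}$. The right inequality, Cauchy–Schwarz and Lemma 5 give

$$\mathbb E[G;E_k]\le\mathbb EG_k\;\mathbb E[\Pi_k^2;E_k]\le C2^{4\kappa k}\,\mathbb P(E_k)^{1/2}\,\mathbb EG.$$

By Lemma 5 again, $\mathbb P(E_0)\le Ct^{-\alpha}$ and $\mathbb P(E_k)\le C_pt^{-p}2^{-\theta pk}$ for $k\ge1$. Fix $p>\max(1,8\kappa/\theta)$, and then $t$ so large that $\sum_k\mathbb E[G;E_k]\le\frac12\mathbb EG$. Outside $\bigcup_kE_k$ we have $\operatorname{osc}_QY'\le t\delta/(1-2^{-\theta})$. This proves (12). ∎

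Using overlaps to show that a range is null goes back to Lévy's argument for planar Brownian motion; see [18, Chapter 2]. We turn the overlaps into a recursion of the kind used by Lyons for percolation on trees [19]. The lower bound below is Berman's Fourier argument [20].

**Proposition 2.** *For every $l\ge1$ and every nonempty compact $K\subset Q_0$,*

$$c\operatorname{Cap}_l(K)\le\mathbb E\operatorname{Leb}\big(\overline{Y^l(K)}\big)\le C\operatorname{Cap}_l(K).$$

*If $I_l(\mu)<\infty$, the image of $\mu$ under $Y^l$ is almost surely absolutely continuous.*

*Proof.* Let $\mu$ be a probability measure on $K$ of finite energy, and let $\nu$ be its image. Lemma 6 gives $\mathbb E\int|\hat\nu(t)|^2dt\le CI(\mu)$. Thus $\nu$ has a density $\rho$ with $\mathbb E\int\rho^2\le CI(\mu)$. Cauchy–Schwarz gives $1\le m_{Q_0}\int\rho^2$, so $\mathbb Em_{Q_0}\ge c/I(\mu)$ by Jensen's inequality. This proves the lower bound and the last assertion.

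For the upper bound, put $C_0=(2M_0+3)^d$. By (7), choose $D$ so that $g(r)\ge2C_0\,g(r/D)$ for all $r$. Subdivide $Q_0$ repeatedly into $D^d$ equal children. Let $r_k$ be the side in generation $k$, and put $R_k=1/g(r_k)$.

Fix $Q$ in generation $k$. Call an ordered pair of its children far if their distance is at least $M_0r_{k+1}$. There are at most $D^{2d}$ such pairs. Since $\mathcal R_Q=\bigcup_A\mathcal R_A$,

$$m_Q\le\sum_Am_A-D^{-2d}\sum_{(A,B)\text{ far}}\operatorname{Leb}(\mathcal R_A\cap\mathcal R_B).$$

Each child fails to be far from at most $C_0$ children, itself included. Hence

$$\sum_{(A,B)\text{ far}}m_Am_B\ge\Big(\sum_Am_A\Big)^2-C_0\sum_Am_A^2\ge m_Q^2-C_0\sum_Am_A^2.$$

Put $2\eta=c_DD^{-2d}$. Lemma 7 and $R_{k+1}\ge2C_0R_k$ yield

$$\mathbb Em_Q+2\eta R_k\mathbb Em_Q^2\le\sum_A\big(\mathbb Em_A+\eta R_{k+1}\mathbb Em_A^2\big).$$

Define $F_Q=\mathbb Em_Q+\eta R_k\mathbb Em_Q^2$. By (9), $F_Q\le C\|m_Q\|_2\le C/R_k$. The preceding inequality therefore gives

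$$F_Q(1+cR_kF_Q)\le\sum_AF_A,\qquad R_kF_Q\le C. \tag{13}$$

We may assume $F_{Q_0}>0$. Give $Q_0$ mass $\mu_{Q_0}=1$, and divide the mass of each cube among its children in proportion to $F_A$. Whenever $\mu_Q>0$, (13) gives

$$\sum_{A:\,\mu_A>0}\frac{\mu_A^2}{F_A}=\frac{\mu_Q^2}{\sum_AF_A}\le\frac{\mu_Q^2}{F_Q}-c'R_k\mu_Q^2.$$

Summing over generations, the terms telescope, and

$$\sum_{k\ge0}R_k\sum_{Q\text{ in generation }k}\mu_Q^2\le C/F_{Q_0}. \tag{14}$$

The masses define a random nested sequence of cubes, each meeting $K$. Let $\mu$ be the law of its limit point, which lies in $K$. A cube of generation $k$ is within distance $r_k$ of at most $5^d$ cubes of that generation, so

$$(\mu\otimes\mu)\{|x-x'|\le r_k\}\le5^d\sum_{Q\text{ in generation }k}\mu_Q^2.$$

By (7), $1/g(r)\le CR_0+C\sum_kR_k\mathbf 1\{r\le r_k\}$. Thus (14) gives $I(\mu)\le C/F_{Q_0}$, and $\mathbb Em_{Q_0}\le F_{Q_0}\le C\operatorname{Cap}_l(K)$. ∎

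Let $\mathcal P$ be the set of functions on $\mathbb R^d$ that depend only on the signs, in $\{-,0,+\}$, of finitely many affine functions. It is a vector space, is closed under composition with arbitrary real functions, and contains every finite step network of every depth. We can now state the main result.

**Proposition 3.** *Let the network (1) satisfy (A1) and the assumptions of this subsection, with $L\ge2$.*

*(i) If $\operatorname{Cap}_{L-1}(K)=0$, then $\|f_n-f\|_K\to0$ in probability under the coupling of Proposition 1.*

*(ii) If $\operatorname{Cap}_{L-1}(K)>0$, there is a nonrandom probability measure $\mu$ on $K$ such that*

$$\mathcal N(f):=\inf_{G\in\mathcal P}\|f-G\|_{L^\infty(\mu)}>0\quad\text{almost surely}.$$

*In this case no coupling gives $\|f_n-f\|_K\to0$ in probability.*

*Proof.* (i) For $l\le L-1$ we have $g_l\le Cg_{L-1}$ on bounded intervals, so $\operatorname{Cap}_l(K)=0$. By Proposition 2, the compact set $\overline{Y_\tau(K)}$ is almost surely null at each vertex other than the root and the leaves. The independent bias has a density, so $b_\tau+Y_\tau(K)$ almost surely stays at positive distance from the jumps of $\phi$.

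Consequently, if $\|y^n_\tau-Y_\tau\|_K\to0$ in probability, then $h^n_\tau=H_\tau$ throughout $K$ with probability tending to one. This supplies the activation step, in the uniform norm, of the induction in Proposition 1.

(ii) Take a probability measure $\mu$ on $K$ with $I_{L-1}(\mu)<\infty$. Condition it on an affine subspace $V$ of least dimension among those of positive measure. The energy stays finite, and $\mu$ now charges no proper affine subspace of $V$. Since $\mu$ has no atoms, $\dim V\ge1$. We may replace $K$ by $K\cap V$.

Write $Y=Y^{L-1}$ and $H=\phi(b+Y)$. Fix a jump point $t_0$ of $\phi$, and put $Z=b+Y-t_0$.

*Step 1: a measure on the points where $H$ switches.* Define

$$\Lambda_\varepsilon^\pm(dx)=\varepsilon^{-1}\mathbf 1\{0<\pm Z(x)<\varepsilon\}\,\mu(dx).$$

Let $\chi$ range over a countable dense subset of $C(K)$ containing $1$. By Proposition 2, the image of each $\chi\mu$ under $Y$ has a density. Almost surely, $t_0-b$ is a Lebesgue point of all these densities. Hence $\Lambda^+_\varepsilon$ and $\Lambda^-_\varepsilon$ converge weakly to the same finite measure $\Lambda$ as $\varepsilon\to0$. Its mass is the density of the image of $\mu$ at $t_0-b$. Since the bias density is positive everywhere, $\mathbb P(\Lambda\ne0)>0$.

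*Step 2: $\Lambda$ charges no proper affine subspace of $V$.* For relatively open $U\subset K^k$, weak convergence and Fatou's lemma give

$$\mathbb E\Lambda^{\otimes k}(U)\le\liminf_{\varepsilon\to0}\int_U\varepsilon^{-k}\,\mathbb P\big(0<Z(x_i)<\varepsilon\text{ for all }i\big)\,d\mu^{\otimes k}. \tag{15}$$

For $k=2$, integrate first over $b$. Lemma 6 then bounds the integrand by

$$C\varepsilon^{-1}\mathbb P(|Y(x_1)-Y(x_2)|<\varepsilon)\le C/g_{L-1}(|x_1-x_2|).$$

Shrinking $U$ to the diagonal shows that $\Lambda$ almost surely has no atoms.

Next take $k=\dim V+1$. On distinct tuples, Lemma 6 bounds the integrand in (15) locally, uniformly in $\varepsilon$. By outer regularity, $\mathbb E\Lambda^{\otimes k}$ is absolutely continuous there with respect to $\mu^{\otimes k}$. Affinely dependent tuples are $\mu^{\otimes k}$-null by the choice of $V$. As $\Lambda$ has no atoms, they are almost surely $\Lambda^{\otimes k}$-null too. This proves the claim.

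*Step 3: $\mathcal N(H)>0$ when $\Lambda\ne0$.* Any $G\in\mathcal P$ is locally constant on $V$ outside finitely many proper affine subspaces. By Step 2, it is constant on some relatively open $B\subset K$ with $\Lambda(B)>0$. Both $\Lambda_\varepsilon^+(B)$ and $\Lambda_\varepsilon^-(B)$ are positive for small $\varepsilon$. Thus $H$ takes each of the distinct values $\phi(t_0)$ and $\phi(t_0-)$ on a subset of $B$ of positive $\mu$-measure.

It follows that $H$ agrees $\mu$-almost everywhere with no member of $\mathcal P$. If $\mathcal N(H)$ were zero, rounding a close approximation to the nearest value of $\phi$ would produce such a member. Hence $\mathcal N(H)>0$.

*Step 4: passage to the output.* In $f=\sum W_jH_j$ the $H_j$ are independent copies of $H$, so almost surely infinitely many have $\mathcal N(H_j)>0$. Condition on all $|W_j|$ and $H_j$. The signs of the weights remain independent and fair. Let $E$ be the set of sign sequences for which $\mathcal N(f)=0$, and let $E_j$ be its image under reversal of the $j$th sign.

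That reversal changes $f$ by $\pm2|W_j|H_j$. Since $\mathcal N$ is a seminorm, $E\cap E_j=\emptyset$ whenever $\mathcal N(H_j)>0$. Thus $\mathbb P(E\triangle E_j)=2\mathbb P(E)$ for infinitely many $j$. Approximating $E$ by events depending on finitely many signs shows that $\mathbb P(E\triangle E_j)\to0$. Therefore $\mathbb P(E)=0$.

Finally, $f_n\in\mathcal P$, so every coupling satisfies $\|f_n-f\|_K\ge\mathcal N(f)$. ∎

*Remark.* The obstruction in (ii) is an essential supremum for a fixed measure. It cannot be removed by choosing another jointly measurable version of $f$.

#### 2.2.1 Example: Input sets with interior

**Corollary 1.** *Suppose $K\subset\mathbb R^d$ has nonempty interior. The step network can be coupled to converge uniformly on $K$ exactly in the following cases:*

- *$L=1$;*
- *$\alpha<1$ and $\alpha d\le1$, at any depth;*
- *$\alpha=d=1$ and $L\le3$.*

*Proof.* We claim that $\operatorname{Cap}_l(K)>0$ if and only if $\int_0^1r^{d-1}g_l(r)^{-1}dr<\infty$. If the integral converges, normalized Lebesgue measure on a ball in $K$ has finite energy. Conversely, Cauchy–Schwarz gives $(\mu\otimes\mu)\{|x-x'|\le2^{-k}\}\ge c2^{-kd}$ for every probability measure $\mu$ on $K$. By (7), $I_l(\mu)\ge c\sum_k2^{-kd}/g_l(2^{-k})$, which diverges with the integral.

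Take $l=L-1\ge1$. For $\alpha<1$, the integral diverges exactly when $\alpha d\le1$. For $\alpha>1$, it always converges. For $\alpha=1$, it diverges exactly when $d=1$ and $L-2\le1$. Apply Propositions 1 and 3. ∎

For general $K$ and $L\ge2$, Frostman's theorem identifies the critical Hausdorff dimension as $1/\alpha$ when $\alpha\le1$, and $\alpha^{1-L}$ when $\alpha>1$. Uniform convergence holds below this dimension and fails above it. Proposition 3 also decides every set of exactly critical dimension.

## 3 Learning with the Limit Process

A principal use of an infinite network is as a replacement for a finite network prior. Suppose that data at $x_1,\dots,x_k\in K$ have a bounded, continuous and positive likelihood $\ell(f(x_1),\dots,f(x_k))$, as in regression with Gaussian or symmetric stable noise. The results above determine which posterior quantities survive this replacement.

**Corollary 2.** *Under (A1)–(A4), for every continuous $\Psi:K\times\mathbb R\to\mathbb R$, the posterior law of $\sup_{x\in K}\Psi(x,f_n(x))$ converges weakly to that of $\sup_{x\in K}\Psi(x,f(x))$.*

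*For the step networks of Section 2.2 with $L\ge2$, the posterior means of all bounded measurable functionals that are Lipschitz for $\|\cdot\|_K$ converge to those of $f$ if and only if $\operatorname{Cap}_{L-1}(K)=0$.*

*Proof.* By Proposition 1, the likelihoods and the displayed suprema converge jointly in probability. Bayes' formula and bounded convergence prove the first assertion. With Proposition 3(i), they also prove sufficiency in the second. If the capacity is positive, the functional $\min(1,\mathcal N(\cdot))$ is Lipschitz, vanishes on every finite network, and has positive posterior mean in the limit. ∎

Posterior maxima and maximal deviations from a continuous curve can therefore be computed asymptotically from the stable process, at every depth and for every activation of bounded variation. For step networks, approximation at every input simultaneously is a stronger requirement, and the capacity criterion settles it completely. We have not addressed rates of convergence or unbounded activations. For activations that combine jumps with continuous variation, Proposition 1 gives convergence of graphs, but we do not determine when the convergence is uniform.

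## Footnotes

[^1]: All random functions here are jointly Borel in the input and a Polish-valued parameter. Suprema, measures of closed ranges and the distance $\mathcal N$ are then universally measurable, and we complete the probability space. The random partitions in Lemma 3 are explicit measurable constructions.
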